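\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Weakly Private Information Retrieval under Maximal Leakage:\\
A Short Optimality Proof by Random Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weakly private information retrieval of one of $K\geq 2$ messages replicated on $N\geq 2$ non-colluding servers, where the privacy loss is a weighted sum of the exponentiated maximal leakages to the servers. Zhao, Huang, Zhou, and Tian showed that, within their W-PIR$^{\#}$ code, it is optimal to mix a perfectly private retrieval with a direct download from the most trusted server. Their proof symmetrizes a convex program, constructs a dual solution, and verifies it through estimates on binomial sums. We prove the same theorem by putting the messages in a random order, counting the downloaded symbols by the first message they contain, and adding up a telescoping sum. In a separate section, we replace the counts by entropies and show that the same mixture is optimal among all single-round, zero-error codes whose answer lengths are determined by the queries, with no bound on the message or answer length.
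\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor1995}, $K$ messages are replicated on $N$ non-colluding servers, and a user must obtain one of them while hiding its index from each server. Sun and Jafar \cite{Sun2017} proved that the least possible download per desired symbol is
\begin{align}
D^*=1+N^{-1}+\cdots+N^{-(K-1)}.
\end{align}
The TSC code of Tian, Sun, and Chen \cite{Tian2019} attains this cost with messages of only $N-1$ symbols.

Weakly private information retrieval (W-PIR) goes below $D^*$ by letting the servers learn something about the index. Under the maximal leakage (Max-L) metric \cite{Issa2020}, codes were obtained in \cite{Zhou2020,Lin2022} by biasing the random key of the TSC code. Qian et al.\ \cite{Qian2022} improved on them by sometimes requesting the whole message from one server. Zhao et al.\ \cite{Zhao2024} enlarged this construction to the W-PIR$^{\#}$ code and weighted the servers by how far they are trusted. Their main theorem \cite[Theorem~1]{Zhao2024} finds an optimal key distribution for that code under Max-L. Anand et al.\ \cite{Anand2026} later proved that the trade-off of \cite{Qian2022} is also the best one within a family of Sun--Jafar-type codes. A converse that is not tied to a construction was given by Lin et al.\ \cite{Lin2022}, under restrictions on the query and answer sizes. As noted in \cite{Zhao2024}, it is tight for $K=2$ and leaves a gap for $K>2$.

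In this work, we give a short proof of the main theorem of \cite{Zhao2024}. The original proof has three technical parts: a reduction to key distributions that depend only on Hamming weight, an explicit solution of the KKT conditions of the reduced problem, and a lemma on ratios of partial binomial sums that establishes dual feasibility. We replace all three by one counting argument, Proposition~\ref{prop:count}, which applies directly to an arbitrary key distribution. The argument also has an entropy version, which shows that no code in the model of Section~\ref{sec:prelim} does better than W-PIR$^{\#}$. To our knowledge this converse is new. The mutual information metric, which is also studied in \cite{Zhao2024}, is not considered here.

Two classical ideas are used. Treating the messages one at a time, with geometric weights, comes from the converse of Sun and Jafar \cite{Sun2017}. Averaging the contribution of each element over a random order is the device behind the Shapley value \cite{Shapley1953}.

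Sections~\ref{sec:prelim} and~\ref{sec:code} recall the model and the code. Section~\ref{sec:maxL} contains the whole proof of the main theorem. The extension to general codes is in Section~\ref{sec:general} and the appendix, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
We use the model of \cite{Zhao2024}. Throughout, $N,K\geq 2$ and $[a:b]=\{a,a+1,\ldots,b\}$.

\subsection{Information Retrieval Systems}
Each of the $N$ servers stores independent messages $W_1,\ldots,W_K$, each uniform on $\Xc^L$ for a finite alphabet $\Xc$. Entropies are in base $|\Xc|$. To request $W_k$, the user draws a discrete random key $F^*$, independent of the messages, from a distribution that may depend on $k$. The pair $(k,F^*)$ determines one query $Q_n^{[k]}$ for each server $n$. On receiving $q$, server $n$ returns a function $A_n^{(q)}$ of the messages. This answer consists of $\ell_n^{(q)}$ symbols of $\Xc$, a number that does not depend on the messages. The code is \emph{valid} if $W_k$ can always be recovered from $k$, $F^*$, and the $N$ answers.

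Write $P_n(q|k)=\Pb(Q_n^{[k]}=q)$. The code has \emph{download cost at most $D$} if
\begin{align}
\frac1L\sum_{n,q}P_n(q|k)\,\ell_n^{(q)}\leq D,\qquad k\in[1:K]. \label{eq:cost}
\end{align}

\subsection{The Maximal Leakage Metric}
The maximal leakage to server $n$ and the overall leakage are
\begin{align}
\Lc_n=\log_2\sum_q\max_k P_n(q|k),\qquad \rho=\sum_{n=1}^N\gamma_n2^{\Lc_n},
\end{align}
where $0<\gamma_1\leq\cdots\leq\gamma_N$. Thus server $1$ is the most trusted. We also define
\begin{align}
\Delta=\sum_{n=1}^N\big(2^{\Lc_n}-1\big),\qquad
\delta_n(q|k)=\max_{k'}P_n(q|k')-P_n(q|k)\geq0 .
\end{align}
Since $\sum_qP_n(q|k)=1$, we have $2^{\Lc_n}\geq1$ and
\begin{align}
\sum_{n,q}\delta_n(q|k)=\Delta\qquad\text{for every }k\in[1:K]. \label{eq:delta}
\end{align}

\section{The W-PIR$^{\#}$ Code}
\label{sec:code}

\subsection{The Code Construction}
In the code of \cite{Zhao2024}, $\Xc$ is a finite field and $L=N-1$. The symbols of $W_i$ are $W_i[1],\ldots,W_i[N-1]$, and $W_i[0]=0$ by convention. The query $\#_k$ is answered with all $N-1$ symbols of $W_k$. A nonzero query $q\in[0:N-1]^K$ is answered with the single symbol $W_1[q_1]\oplus\cdots\oplus W_K[q_K]$. The zero vector has an empty answer. A request for $W_k$ uses one of two kinds of keys.
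\begin{itemize}
\item An \emph{escape key} $n\in[1:N]$, used with probability $p^{k,n}_{(\#)}$, sends $\#_k$ to server $n$ and the zero vector to the other servers.
\item A \emph{TSC key} $(f,\pi)$, used with probability $p^{k,\pi}_{(f)}$, consists of $f\in[0:N-1]^{K-1}$ and a bijection $\pi:[1:N]\to[0:N-1]$. It sends to each server $n$ the query
\begin{align}
\Big(f_1,\ldots,f_{k-1},\ \big(\pi(n)-\textstyle\sum_i f_i\big)\bmod N,\ f_k,\ldots,f_{K-1}\Big). \label{eq:query}
\end{align}
\end{itemize}
A \emph{probability assignment} is an arbitrary distribution on these keys for each $k$. The $N$ queries in \eqref{eq:query} agree outside coordinate $k$, and that coordinate takes every value once. The user decodes by subtracting the answer with $q_k=0$ from the others.

\subsection{The Downloaded Symbols}
Let $S(\#_k)=\{k\}$, and let $S(q)=\{i:q_i\neq0\}$ for a vector $q$. We call $S(q)$ the \emph{support} of each symbol returned for $q$; it lists the messages that the symbol contains. Let $I^{[k]}$ be the random set of indices other than $k$ that occur in the supports when $W_k$ is requested. For both kinds of keys, the construction has the following property.
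\begin{itemize}
\item[$(\ast)$] The download consists of $N-1$ symbols with support $I^{[k]}\cup\{k\}$ and, if $I^{[k]}\neq\emptyset$, one more symbol with support $I^{[k]}$.
\end{itemize}
For example, let $N=K=3$, $k=1$, and $f=(0,2)$. Then $I^{[1]}=\{3\}$, and the symbols are $W_1[1]\oplus W_3[2]$, $W_1[2]\oplus W_3[2]$, and $W_3[2]$.

By $(\ast)$, the expected number of downloaded symbols is $N-\Pb(I^{[k]}=\emptyset)$. Hence \eqref{eq:cost} becomes
\begin{align}
\Pb\big(I^{[k]}=\emptyset\big)\geq N-(N-1)D,\qquad k\in[1:K]. \label{eq:direct}
\end{align}

\section{W-PIR$^{\#}$: The Optimal Probability Assignment}
\label{sec:maxL}

\subsection{Main Result}
For $D\in[1,D^*]$, let
\begin{align}
\hat p_{\#}=\frac{N^{K-1}\big(N-(N-1)D\big)-1}{N^{K-1}-1}=\frac{D^*-D}{D^*-1}\in[0,1], \label{eq:phat}
\end{align}
where the second equality uses $(N-1)D^*=N-N^{1-K}$.

\begin{theorem}[{\cite[Theorem~1]{Zhao2024}}]
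\label{thm:main}
Let $D\in[1,D^*]$, and fix any bijection $\pi^*:[1:N]\to[0:N-1]$. Among all probability assignments for W-PIR$^{\#}$ with download cost at most $D$, the leakage $\rho$ is minimized by
\begin{align}
p^{k,1}_{(\#)}=\hat p_{\#},\qquad p^{k,\pi^*}_{(f)}=\frac{1-\hat p_{\#}}{N^{K-1}}\qquad\text{for all $k$ and $f$}, \label{eq:assign}
\end{align}
with all other probabilities zero. The minimum is
\begin{align}
\rho^*(D)=\sum_{n=1}^N\gamma_n+\gamma_1(K-1)\,\frac{N^{K-1}\big(N-(N-1)D\big)-1}{N^{K-1}-1}. \label{eq:rhostar}
\end{align}
\end{theorem}

The statement in \cite{Zhao2024} takes $\pi^*(n)=n+1$, read modulo $N$. Equal weights give the homogeneous result \cite[Theorem~2]{Zhao2024}.

\subsection{Total Leakage: Counting in a Random Order}

\begin{prop}
\label{prop:count}
Let $D\in[1,D^*]$. Every probability assignment for W-PIR$^{\#}$ with download cost at most $D$ satisfies $\Delta\geq(K-1)\hat p_{\#}$.
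\end{prop}

\begin{proof}
Let $\sigma_1,\ldots,\sigma_K$ be a uniformly random ordering of $[1:K]$, independent of the keys. Define the \emph{rank} of a query $q$, and of each symbol returned for it, as $\tau(q)=\min\{j:\sigma_j\in S(q)\}$, with $\min\emptyset=\infty$. Put
\begin{align*}
c_j=\Pb\big(\sigma_1,\ldots,\sigma_j\notin I^{[\sigma_K]}\big),\qquad j\in[0:K-1].
\end{align*}
Then $c_0=1$, and $c_{K-1}=\Pb(I^{[\sigma_K]}=\emptyset)\geq N-(N-1)D$ by \eqref{eq:direct}.

Fix $j\in[1:K-1]$. We use $(\ast)$ to count the downloaded symbols of rank $j$ under two requests.
\begin{itemize}
\item If message $\sigma_j$ is requested, there are $N-1$ of them when $\sigma_1,\ldots,\sigma_{j-1}\notin I^{[\sigma_j]}$, and none otherwise. Exchanging $\sigma_j$ and $\sigma_K$ preserves the distribution of the ordering, so the expected count is $(N-1)c_{j-1}$.
\item If message $\sigma_K$ is requested, there are $N$ of them when $\sigma_j$ is the earliest element of $I^{[\sigma_K]}$, and none otherwise. The expected count is $N(c_{j-1}-c_j)$.
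\end{itemize}
Subtracting the second expectation from the first and using $\ell_n^{(q)}\leq N-1$, we get
\begin{align*}
Nc_j-c_{j-1}
&=\Eb\sum_{n,q}\big[P_n(q|\sigma_j)-P_n(q|\sigma_K)\big]\,\ell_n^{(q)}\,\ind\{\tau(q)=j\}\\
&\leq(N-1)\,\Eb\sum_{n,q}\delta_n(q|\sigma_K)\,\ind\{\tau(q)=j\}.
\end{align*}
Multiply by $N^{j-1}$ and sum over $j\in[1:K-1]$. The left side telescopes, which gives
\begin{align}
N^{K-1}c_{K-1}-1\leq\Eb\sum_{n,q}\delta_n(q|\sigma_K)\,Z_q,
\qquad Z_q=(N-1)\sum_{j=1}^{K-1}N^{j-1}\ind\{\tau(q)=j\}. \label{eq:telescope}
\end{align}
Now condition on $\sigma_K=k$. If $S(q)\subseteq\{k\}$, then $Z_q=0$. Otherwise, fix any $i\in S(q)\setminus\{k\}$. The rank $\tau(q)$ is at most the position of $i$, which is uniform on $[1:K-1]$. In either case,
\begin{align*}
\Eb[Z_q\mid\sigma_K=k]\leq\frac{N-1}{K-1}\sum_{j=1}^{K-1}N^{j-1}=\frac{N^{K-1}-1}{K-1}.
\end{align*}
Substituting this into \eqref{eq:telescope}, and using \eqref{eq:delta} and the lower bound on $c_{K-1}$, we obtain
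\begin{align*}
N^{K-1}\big(N-(N-1)D\big)-1\leq\frac{N^{K-1}-1}{K-1}\,\Delta,
\end{align*}
which is the claim.
\end{proof}

\subsection{Heterogeneous Trustfulness: Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

\begin{proof}
As in \cite{Zhao2024}, we compare each weight with the smallest one. Since $2^{\Lc_n}\geq1$,
\begin{align}
\rho=\sum_{n=1}^N\gamma_n+\sum_{n=1}^N\gamma_n\big(2^{\Lc_n}-1\big)\geq\sum_{n=1}^N\gamma_n+\gamma_1\Delta . \label{eq:weights}
\end{align}
By Proposition~\ref{prop:count}, this is at least \eqref{eq:rhostar}.

It remains to evaluate \eqref{eq:assign}. It has $\Pb(I^{[k]}=\emptyset)=\hat p_{\#}+(1-\hat p_{\#})N^{1-K}=N-(N-1)D$, so it satisfies \eqref{eq:direct}. When $f$ is uniform, the query \eqref{eq:query} is uniform on the vectors with coordinate sum $\pi^*(n)$ modulo $N$, whatever $k$ is. The escape key sends the zero vector to every server $n\geq2$, also regardless of $k$. Therefore $2^{\Lc_n}=1$ for $n\geq2$, while $2^{\Lc_1}=(1-\hat p_{\#})+K\hat p_{\#}$. The resulting leakage equals \eqref{eq:rhostar}.
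\end{proof}

\section{W-PIR: A Converse for General Codes}
\label{sec:general}

\subsection{Main Result}
The proof of Theorem~\ref{thm:main} is complete. We now show that the same method applies without property $(\ast)$.

\begin{theorem}
\label{thm:general}
Let $D\in[1,D^*]$. Every valid code in the model of Section~\ref{sec:prelim}, with any message length $L$ and download cost at most $D$, satisfies
\begin{align}
\sum_{n=1}^N\big(2^{\Lc_n}-1\big)\geq(K-1)\,\frac{D^*-D}{D^*-1}. \label{eq:general}
\end{align}
Consequently, \eqref{eq:rhostar} is the minimum of $\rho$ over all such codes.
\end{theorem}

For $R\subseteq[1:K]$, let $W_{R^c}$ denote the messages with indices outside $R$. With $(t)_+=\max\{t,0\}$, define
\begin{align*}
h_{n,q}(R)=\frac1LH\big(A_n^{(q)}\mid W_{R^c}\big),\qquad
v_{n,q}(R)=\min\{h_{n,q}(R),1\},\qquad
e_{n,q}=\big(\ell_n^{(q)}/L-1\big)_+ .
\end{align*}
The increments of $v_{n,q}$ will take the place of the symbol counts, and $e_{n,q}$ accounts for answers longer than one message. Since $h_{n,q}(R)\leq\ell_n^{(q)}/L$, we have
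\begin{align}
h_{n,q}(R)\leq v_{n,q}(R)+e_{n,q}\leq\ell_n^{(q)}/L. \label{eq:sandwich}
\end{align}

\begin{lemma}
\label{lem:entropy}
Every valid code has the following properties.
\begin{enumerate}
\item[(i)] We have $v_{n,q}(\emptyset)=0$. For $k\notin R$, the increment $v_{n,q}(R\cup\{k\})-v_{n,q}(R)$ is nonnegative, and it does not increase when $R$ is enlarged within $[1:K]\setminus\{k\}$.
\item[(ii)] If a request for $W_k$ sends the queries $(q_1,\ldots,q_N)$ with positive probability, and $k\notin R$, then
\begin{align*}
\sum_{n=1}^Nv_{n,q_n}(R\cup\{k\})\geq1+\frac1N\sum_{n=1}^N\big(v_{n,q_n}(R)-e_{n,q_n}\big).
\end{align*}
\end{enumerate}
\end{lemma}

Part (i) is the submodularity of entropy, and part (ii) is a truncated form of the recursion in \cite{Sun2017}. Both are proved in Appendix~\ref{app:entropy}.

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Take the random ordering as before. Let $R_j=\{\sigma_1,\ldots,\sigma_j\}$ and $d_{n,q}(j)=v_{n,q}(R_j)-v_{n,q}(R_{j-1})\geq0$. Define
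\begin{align*}
x=\Eb\sum_{n,q}P_n(q|\sigma_K)\,e_{n,q},\qquad
y_j=\Eb\sum_{n,q}P_n(q|\sigma_K)\,v_{n,q}(R_j),\quad j\in[0:K].
\end{align*}
Then $y_0=0$, and $y_K+x\leq D$ by \eqref{eq:cost} and \eqref{eq:sandwich}. Also put
\begin{align*}
\epsilon_j=\Eb\sum_{n,q}\delta_n(q|\sigma_K)\,d_{n,q}(j),\quad j\in[1:K-1],\qquad\epsilon_K=0.
\end{align*}

For $j\in[1:K]$, apply Lemma~\ref{lem:entropy}(ii) with $k=\sigma_j$ and $R=R_{j-1}$, and average over the key and the ordering. The pairs $(R_{j-1},\sigma_j)$ and $(R_{j-1},\sigma_K)$ have the same distribution, so
\begin{align*}
1+\frac{y_{j-1}-x}{N}\leq y_{j-1}+\Eb\sum_{n,q}P_n(q|\sigma_j)\,d_{n,q}(j)\leq y_j+\epsilon_j .
\end{align*}
The last step uses $P_n(q|\sigma_j)\leq P_n(q|\sigma_K)+\delta_n(q|\sigma_K)$ when $j<K$, and is an equality when $j=K$. Multiply by $N^{j-K}$ and sum over $j\in[1:K]$. Since $D^*<2\leq N$, we obtain
\begin{align}
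\sum_{j=1}^{K-1}N^{j-K}\epsilon_j\geq\Big(1-\frac xN\Big)D^*-y_K\geq D^*-x-y_K\geq D^*-D. \label{eq:lower}
\end{align}

We next bound the same sum from above. As $\sum_{j<K}d_{n,q}(j)=v_{n,q}(R_{K-1})\leq1$, \eqref{eq:delta} gives $\sum_{j<K}\epsilon_j\leq\Delta$. For $j\leq K-2$, Lemma~\ref{lem:entropy}(i) gives
\begin{align*}
d_{n,q}(j+1)\leq v_{n,q}(R_{j-1}\cup\{\sigma_{j+1}\})-v_{n,q}(R_{j-1}).
\end{align*}
Exchanging $\sigma_j$ and $\sigma_{j+1}$ turns the right side into $d_{n,q}(j)$ and leaves $\sigma_K$ unchanged. Hence $\epsilon_{j+1}\leq\epsilon_j$. The weights $N^{j-K}$ increase with $j$, so $\sum_{i,j<K}(N^{i-K}-N^{j-K})(\epsilon_i-\epsilon_j)\leq0$. Expanding this gives Chebyshev's sum inequality,
\begin{align}
\sum_{j=1}^{K-1}N^{j-K}\epsilon_j\leq\frac1{K-1}\Big(\sum_{j=1}^{K-1}N^{j-K}\Big)\Big(\sum_{j=1}^{K-1}\epsilon_j\Big)\leq\frac{D^*-1}{K-1}\,\Delta. \label{eq:upper}
\end{align}
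Together, \eqref{eq:lower} and \eqref{eq:upper} prove \eqref{eq:general}. The last assertion follows from \eqref{eq:phat}, \eqref{eq:weights}, and the assignment \eqref{eq:assign}.
\end{proof}

\begin{remark}[Connection to the per-server constraint in \cite{Lin2022,Qian2022}]
For $r\geq0$, the least download cost of a valid code with $\Lc_n\leq r$ for all $n$ is
\begin{align*}
1+\Big(1-\frac{N(2^r-1)}{K-1}\Big)_+(D^*-1),
\end{align*}
which is the cost achieved in \cite[Theorem~1]{Qian2022}. The lower bound follows from \eqref{eq:general}, because every valid code has cost at least $1$. To attain it, use each of the $N$ escape keys with probability $p=\min\{1/N,(2^r-1)/(K-1)\}$, and otherwise use $(f,\pi^*)$ with $f$ uniform. The computation in Section~\ref{sec:proofmain} then gives $2^{\Lc_n}=1+(K-1)p$ and cost $1+(1-Np)(D^*-1)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
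The optimal probability assignment for W-PIR$^{\#}$ under the Max-L metric follows from two symbol counts in a random ordering of the messages and one telescoping sum. With entropies in place of the counts, the same approach shows that this assignment is optimal among all valid codes in the model of Section~\ref{sec:prelim}. Both arguments rely on the identity \eqref{eq:delta}, which is specific to maximal leakage.

\appendix

\section{Proof of Lemma~\ref{lem:entropy}}
\label{app:entropy}

\begin{proof}
Write $T=R\cup\{k\}$.

\emph{Part (i).} We drop the indices $n$ and $q$. The answer $A$ is a function of the messages, so $h(\emptyset)=v(\emptyset)=0$. Since the messages are independent,
\begin{align*}
h(T)-h(R)=\frac1LI(A;W_k\mid W_{T^c})=1-\frac1LH(W_k\mid A,W_{T^c}).
\end{align*}
This quantity is nonnegative, so $h$ is nondecreasing. It also does not increase with $R$, because enlarging $R$ removes conditioning from the last entropy. Finally,
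\begin{align*}
v(T)-v(R)=\min\big\{h(T)-h(R),\ (1-h(R))_+\big\},
\end{align*}
and both terms in the minimum are nonnegative and nonincreasing in $R$.

\emph{Part (ii).} We abbreviate the index $(n,q_n)$ to $n$, and let $\mathbf A=(A_1^{(q_1)},\ldots,A_N^{(q_N)})$. Fix a key of positive probability that produces these queries. Decoding with this key succeeds for all values of the messages, so $W_k$ is a function of $\mathbf A$. For every server $m$, it follows that
\begin{align}
\sum_nh_n(T)\geq\frac1LH(\mathbf A\mid W_{T^c})=\frac1LH(W_k,\mathbf A\mid W_{T^c})=1+\frac1LH(\mathbf A\mid W_{R^c})\geq1+v_m(R). \label{eq:decode}
\end{align}
We claim that
\begin{align}
e_m+\sum_nv_n(T)\geq1+v_m(R). \label{eq:truncated}
\end{align}
If $v_n(T)=1$ for some $n\neq m$, this follows from $v_m(T)\geq v_m(R)$. Otherwise $v_n(T)=h_n(T)$ for all $n\neq m$, and $e_m+v_m(T)\geq h_m(T)$ by \eqref{eq:sandwich}, so the claim follows from \eqref{eq:decode}. Averaging \eqref{eq:truncated} over $m\in[1:N]$ proves (ii).
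\end{proof}

\end{document}
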